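# A Short Convergence Proof for Constraint Aggregation in Infinite-Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

### Abstract

A short, self-contained proof is given of the theorem of Kryazhimskii and Ruszczyński that the constraint aggregation method converges weakly\* to the solution set. The setting is theirs: a feasible convex problem on a weakly\* compact convex set in the dual of a separable Banach space, with weakly\* lower semicontinuous data, Hilbert-valued linear equations and inequalities having a square-integrable majorant. The method starts from a point whose objective value does not exceed the optimal one. A single telescoping inequality of perceptron type handles equations and inequalities together, and a single minimum over a compact set finishes the proof.

**Key Words:** Convex optimization in vector spaces, constraint aggregation, weak\* convergence, perceptron inequality.

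## 1 Introduction

Convex models in control, games and stochastic programming often have infinitely many constraints and no convenient Lagrange multipliers. The aggregation method of Kryazhimskii and Ruszczyński [7] needs no multipliers for the original problem. It weights the constraints by their current violations, solves the resulting relaxation, and moves towards its solution by a line search. Their main result [7, Thm. 3.3] states that, under the assumptions recalled in sections 2 and 3, the iterates converge weakly\* to the solution set.

Our objective is to simplify the proof. In [7], equations and inequalities receive separate one-step estimates, valid for every stepsize. Minimization over the stepsize gives a nonlinear recurrence for the residual. Three lemmas, based on subsequences and contradiction, turn small residuals into weak\* convergence, and a fourth gives strong convergence for strongly convex objectives. The mixed case is obtained by repeating the arguments.

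We treat the mixed case directly. Testing the line search at the single point $1/(k+1)$ shows that $k^2$ times the squared residual grows by at most a constant per step. Outside any weak\* neighborhood of the solution set, the residual is bounded away from zero on the sublevel set that contains the iterates. These two facts prove the theorem. No nonlinear recurrence has to be analyzed and no subsequence of iterates is extracted. Strong convergence for strongly convex objectives amounts to choosing one particular neighborhood.

The gain lies in the economy of the argument; its ingredients are classical. The method originates in the finite-dimensional papers [6, 3], where [6] approximates solutions by time averages and [3] also studies the speed of convergence. The bound on the objective values and the treatment of positive parts are taken from [7]. The telescoping inequality is that of Novikoff's perceptron proof [10] and Blackwell's approachability theorem [1]; see [5] for positive parts and [8] for $\mathcal L^2$-valued payoffs. It is well known that the line search methods of von Neumann and Gilbert [2, 4] obey the same bound as the perceptron [11, §5.2], [12, §6.1]. The compactness step is a standard argument on minimizing sequences, in the spirit of [9]. We know of no shorter proof of the theorem, but our comparison is with the 1997 text of [7]; we have not examined the proofs in its journal version or in [3].

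Section 2 states the problem and checks the consequences of the assumptions. Section 3 describes the method and proves convergence. Section 4 gives examples concerning the rate and the assumptions.

We write $\|\cdot\|$ for norms and $\langle\cdot,\cdot\rangle$ for dualities and scalar products. All spaces are real, and "l.s.c." means weakly\* lower semicontinuous.

## 2 Problem setting. Preliminaries

Let $\mathcal X=\Xi^*$, where $\Xi$ is a separable Banach space. Let $\mathcal H$ be a Hilbert space and $(S,\mu)$ a measure space. The problem is

$$\min f(x)\quad\text{s.t.}\quad Ax=b,\qquad h(s,x)\le 0\ \text{ for $\mu$-a.a. } s\in S,\qquad x\in X. \tag{2.1}$$

The following assumptions are in force throughout sections 2 and 3.

- The set $X\subset\mathcal X$ is convex, bounded and weakly\* closed, and $f:\mathcal X\to\mathbb R$ is convex and l.s.c.
- The operator $A:\mathcal X\to\mathcal H$ is linear, $b\in\mathcal H$, and $x\mapsto\|Ax-b\|^2$ is l.s.c. on $\mathcal X$.
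- Each $h(s,\cdot)$ is convex and l.s.c. on $X$, each $h(\cdot,x)$ is measurable, and $|h(s,x)|\le\bar h(s)$ on $S\times X$ for some $\bar h\in\mathcal L^2(\mu)$.
- Problem (2.1) has a feasible point.

**Remark 2.1.** These are the assumptions of [7]. There $X$ is introduced only as closed and bounded, but the arguments use its convexity and weak\* closedness. Section 4 shows that neither can be omitted.

Fix $\gamma>0$, and equip $\mathcal H\times\mathcal L^2(\mu)$ with the scalar product

$$\langle(a,\varphi),(a',\varphi')\rangle=\gamma\langle a,a'\rangle+\int_S\varphi\varphi'\,d\mu .$$

With $h^+=\max(0,h)$, define the constraint value and the residual at $x\in X$ by

$$G(x)=\big(Ax-b,\ h(\cdot,x)\big),\qquad R(x)=\big(Ax-b,\ h^+(\cdot,x)\big),$$

and put

$$\Phi(x)=\|R(x)\|^2=\gamma\|Ax-b\|^2+\int_S h^+(s,x)^2\,\mu(ds).$$

A point $x\in X$ is feasible if and only if $\Phi(x)=0$.

**Lemma 2.1.** *The set $X$ is weakly\* compact, $\Phi$ is l.s.c. on $X$, and $K=\sup_{x\in X}\|G(x)\|^2$ is finite.*

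**Proof.** Compactness is the Banach–Alaoglu theorem. Since $\Xi$ is separable, the weak\* topology on $X$ is metrizable, so semicontinuity can be tested on sequences. The functions $h^+(s,\cdot)^2$ are nonnegative and l.s.c., and Fatou's lemma shows that $\Phi$ is l.s.c.

The norm-closed sets $\{x:\|Ax-b\|\le n\}$, $n=1,2,\dots$, cover $\mathcal X$. By Baire's theorem one of them contains a ball, so $A$ is bounded. As $X$ is bounded and $\bar h\in\mathcal L^2(\mu)$, we get $K<\infty$. □

Thus the feasible set is compact, and (2.1) has a nonempty solution set $X^*$. Let $f^*$ be the optimal value.

We say that $\{x^k\}$ *weakly\* converges to* $X^*$ if every weakly\* open set $U\supset X^*$ contains $x^k$ for all large $k$. This implies convergence as defined in [7], namely

$$\inf_{y\in X^*}\max_{1\le j\le m}|\langle g_j,x^k-y\rangle|\to0\qquad\text{for all } g_1,\dots,g_m\in\Xi .$$

Indeed, the points at which this infimum is less than $\varepsilon$ form a weakly\* open set containing $X^*$.

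## 3 Constraint aggregation

The method of [7] starts from any $x^0\in X$ with $f(x^0)\le f^*$, for instance a minimizer of $f$ on $X$. At step $k\ge0$, let $u^k$ solve

$$\min_{u\in X} f(u), \tag{3.1}$$

$$\langle Ax^k-b,\,Au-b\rangle\le0, \tag{3.2}$$

$$\int_S h^+(s,x^k)\,h(s,u)\,\mu(ds)\le0, \tag{3.3}$$

and let

$$x^{k+1}\ \text{ minimize } \Phi \text{ on the segment } [x^k,u^k]. \tag{3.4}$$

Ties are broken arbitrarily. Remark 3.1 verifies that the minimizers exist.

**Theorem 3.1.** *Under the assumptions of section 2, every sequence generated by (3.1)–(3.4) from $x^0\in X$ with $f(x^0)\le f^*$ satisfies*

$$f(x^k)\le f^*,\qquad \Phi(x^k)\le K/k\qquad(k\ge1),$$

*and weakly\* converges to $X^*$.*

**Proof.** Every solution of (2.1) satisfies (3.2) and (3.3). Therefore

$$u^k\in X,\qquad f(u^k)\le f^*,\qquad \langle R(x^k),G(u^k)\rangle\le0, \tag{3.5}$$

where the last inequality is $\gamma$ times (3.2) plus (3.3). By convexity and induction, $x^k\in X$ and $f(x^k)\le f^*$ for all $k$.

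Consider the point $y=(kx^k+u^k)/(k+1)$ of the segment $[x^k,u^k]$. Linearity of $A$ and convexity of $h(s,\cdot)$ give

$$(k+1)(Ay-b)=k(Ax^k-b)+(Au^k-b),$$

$$(k+1)\,h^+(s,y)\le\big|k\,h^+(s,x^k)+h(s,u^k)\big| .$$

Using (3.4), then these two relations, and then (3.5), we obtain

$$(k+1)^2\Phi(x^{k+1})\ \le\ (k+1)^2\Phi(y)\ \le\ \|kR(x^k)+G(u^k)\|^2\ \le\ k^2\Phi(x^k)+K. \tag{3.6}$$

Summation from $k=0$ yields $k^2\Phi(x^k)\le kK$.

Now let $U\supset X^*$ be weakly\* open. The set $C=\{x\in X\setminus U: f(x)\le f^*\}$ is weakly\* compact. It contains no feasible point, because such a point would belong to $X^*$. So the l.s.c. function $\Phi$ is positive on $C$, and hence $\Phi\ge\delta$ on $C$ for some $\delta>0$. For $k>K/\delta$ we have $x^k\notin C$, that is, $x^k\in U$. □

This is Theorem 3.3 of [7]. The weak\* convergence results for equations alone and for inequalities alone [7, Thms. 3.1, 3.2] are the cases $h\equiv0$ and $A=0$, $b=0$.

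The proof used nothing about $u^k$ except (3.5). It therefore also covers the modified method of [7, Thm. 3.4], in which (3.3) is replaced by $g^k(u)\le0$. Here $g^k$ is any function on $X$ that majorizes the integral in (3.3) and is nonpositive at the feasible points of (2.1).

**Corollary 3.1.** *The conclusions of Theorem 3.1 remain valid if the $u^k$ are arbitrary points satisfying (3.5). In particular, they hold if the $u^k$ solve the modified subproblems.*

**Proof.** Only the second claim needs checking. The points of $X^*$ are feasible in the modified subproblem, so $f(u^k)\le f^*$. Moreover, $g^k(u^k)\le0$ implies (3.3) for $u^k$. Thus (3.5) holds. □

Recall that $f$ is *strongly convex* if for some $\kappa>0$, all $x,z\in\mathcal X$ and all $\beta\in[0,1]$,

$$f(\beta x+(1-\beta)z)\le\beta f(x)+(1-\beta)f(z)-\kappa\beta(1-\beta)\|x-z\|^2 .$$

**Corollary 3.2.** *In the setting of Theorem 3.1 or Corollary 3.1, let $f$ be strongly convex. Then $X^*$ consists of one point $x^*$, and $\|x^k-x^*\|\to0$.*

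**Proof.** The midpoint of two distinct solutions would be feasible with a value below $f^*$, so $X^*=\{x^*\}$. For $\varepsilon>0$, the set $U=\{x: f((x+x^*)/2)>f^*-\varepsilon\}$ is weakly\* open and contains $x^*$. For all large $k$ we have $x^k\in U$, and then

$$\frac\kappa4\|x^k-x^*\|^2\le\frac{f(x^k)+f^*}{2}-f\Big(\frac{x^k+x^*}{2}\Big)<\varepsilon .\qquad\square$$

**Remark 3.1.** The convergence proof applies to any run of the method. For completeness we check that a run exists, which is taken for granted in [7].

The minimum in (3.4) is attained by Lemma 2.1. For (3.1), it suffices to show that the left sides of (3.2) and (3.3) are l.s.c. in $u\in X$, since the feasible set of the subproblem is then nonempty and compact. For (3.3) this is Fatou's lemma with the integrable minorant $-\bar h^2$. For (3.2), put $r=Ax^k-b$. For $0<t<1$,

$$\frac{\|A((1-t)x^k+tu)-b\|^2-(1-t)^2\|r\|^2}{2t(1-t)}=\langle r,Au-b\rangle+\frac{t\,\|Au-b\|^2}{2(1-t)} .$$

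The left side is l.s.c. in $u$, and the last term tends to zero uniformly on $X$ as $t\downarrow0$. A uniform limit of l.s.c. functions is l.s.c.

## 4 Examples

In all three examples $b=0$, $h\equiv0$ and $\gamma=1$. The unit coordinate sequences are denoted $e_0,e_1,\dots$

**Example 4.1.** Let $\mathcal X=\mathcal H=\ell^2$, let $X$ be the unit ball, and take $A=I$ and $f\equiv0$. Then $K=1$. Start at $x^0=e_0$ and choose $u^k=e_{k+1}$. By induction, these points solve (3.1)–(3.3), and the line search gives

$$x^k=\frac{e_0+\dots+e_k}{k+1},\qquad \Phi(x^k)=\frac1{k+1}.$$

Hence the bound $K/k$ cannot be replaced by $cK/k$ with any $c<1$.

**Example 4.2.** Norm closedness of $X$ is not sufficient. Let $\mathcal X=\ell^1=c_0^*$, and let $X$ be the set of probability vectors $(x_0,x_1,\dots)$. Take $f\equiv0$ and $Ax=(x_1,x_2,\dots)\in\ell^2$. Then $X^*=\{e_0\}$. Starting at $x^0=e_1$ with $u^k=e_{k+2}$, we get $x^k=(e_1+\dots+e_{k+1})/(k+1)$. This sequence weakly\* converges to $0$, not to $e_0$.

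**Example 4.3.** Convexity of $X$ cannot be dropped. Let $X=\{(-1,0),(1,0),(0,1)\}\subset\mathbb R^2$, $f(x)=x_2$ and $Ax=x_1$. Then $X^*=\{(0,1)\}$. From $x^0=(-1,0)$ the method finds $u^0=(1,0)$ and $x^1=(0,0)$. Every later $u^k$ is $(\pm1,0)$, so the iterates stay at $(0,0)$.

## 5 Conclusions

Under the assumptions of section 2, convergence of constraint aggregation rests on two facts. The relaxation keeps the iterates in the compact set $\{x\in X:f(x)\le f^*\}$, on which the residual vanishes exactly at the solutions. The aggregate constraints make the cross term in (3.6) nonpositive, so the squared residual is at most $K/k$. One argument covers equations, inequalities and the modified subproblems, and it gives norm convergence when the objective is strongly convex.

## References

[1] D. Blackwell (1956), *An analog of the minimax theorem for vector payoffs*, Pacific J. Math. 6, pp. 1–8.

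[2] G.B. Dantzig (1992), *An ε-precise feasible solution to a linear program with a convexity constraint in 1/ε² iterations independent of problem size*, Technical Report SOL 92-5, Stanford University.

[3] Yu.M. Ermoliev, A.V. Kryazhimskii and A. Ruszczyński (1997), *Constraint aggregation principle in convex optimization*, Mathematical Programming 76, pp. 353–372.

[4] E.G. Gilbert (1966), *An iterative procedure for computing the minimum of a quadratic form on a convex set*, SIAM J. Control 4, pp. 61–80.

[5] S. Hart and A. Mas-Colell (2000), *A simple adaptive procedure leading to correlated equilibrium*, Econometrica 68, pp. 1127–1150.

[6] A.V. Kryazhimskii (1998), *Convex optimization via feedbacks*, SIAM J. Control Optim. 37, pp. 278–302. Earlier version: IIASA Working Paper WP-94-109 (1994).

[7] A.V. Kryazhimskii and A. Ruszczyński (1997), *Constraint aggregation in infinite-dimensional spaces and applications*, IIASA Interim Report IR-97-051. Journal version: Math. Oper. Res. 26 (2001), pp. 769–795. Theorem numbers refer to the report.

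[8] E. Lehrer (2002), *Approachability in infinite dimensional spaces*, Internat. J. Game Theory 31, pp. 253–268.

[9] E.S. Levitin and B.T. Polyak (1966), *Convergence of minimizing sequences in conditional extremum problems*, Soviet Math. Dokl. 7, pp. 764–767.

[10] A.B.J. Novikoff (1962), *On convergence proofs on perceptrons*, Proc. Symposium on the Mathematical Theory of Automata 12, pp. 615–622.

[11] J. Peña and N. Soheili (2015), *Solving conic systems via projection and rescaling*, arXiv:1512.06154.

[12] A. Ramdas and J. Peña (2014), *Towards a deeper geometric, analytic and algorithmic understanding of margins*, arXiv:1406.5311.
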